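# Risk-Sensitive Reward-Free Reinforcement Learning with Arbitrary Objective Families

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tabular Markov decision process, the number of episodes needed to optimize one reward is linear in the number of states $S$, and the number needed to optimize all rewards is quadratic. Risk-sensitive objectives fit neither case, because they come in infinite families and depend on the history. We determine what lies between the two cases. One exploration algorithm, told nothing about the objectives, optimizes the Conditional Value-at-Risk (CVaR) at level $\tau$ of every member of any family of $[0,1]$-valued trajectory scores. It uses $\tilde O(SAH\,D/(\tau\epsilon^2))$ episodes, where $D$ is a multiscale measure that counts the choice of objective and its memory together. For every normalized class of rewards, and every normalized class of utilities of a vector return, we prove a matching lower bound, so the minimax cost is determined by the fat-shattering dimension. Fractional powers of $S$ appear: all risk-averse preferences over $m$ returns cost no more than a single reward when $m\le4$, and cost $S^{2-4/m}AH/(\tau\epsilon^2)$ at high accuracy when $m>4$. We also find the price of history dependence. One chance constraint is as cheap as one reward, but a single known joint constraint on two costs can be as expensive as all rewards together.

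## 1. Introduction

Reward-free reinforcement learning (RL) separates the collection of data from the choice of objective (Jin et al., 2020). Its two extreme cases are well understood. Serving all rewards takes $\tilde\Theta(S^2AH^3/\epsilon^2)$ episodes (Kaufmann et al., 2021; Ménard et al., 2021; Ridel & Cohen, 2026). For a list of $k$ rewards, one factor of $S$ is replaced by $\log k$ (Zhang et al., 2020; Li et al., 2024; Chen & Zhang, 2026). Linear combinations of finitely many rewards have been studied separately (Wu et al., 2021; Wang, 2026).

Risk-sensitive RL replaces the mean by a criterion such as CVaR, for which optimal policies must remember the past (Bäuerle & Ott, 2011). Regret bounds for one reward are known (Bastani et al., 2022; Wang et al., 2023; Chen, 2026). Ni et al. (2024) introduced reward-free RL with CVaR. They proved an upper bound of $\tilde O(S^2AH^4/(\tau^2\epsilon^2))$ and a lower bound of $\Omega(S^2AH^2/(\tau\epsilon^2))$, and named history dependence as an obstacle to the optimal rate. Other history-dependent objectives have been studied through reward machines (Bourel et al., 2023; Lin & Zhang, 2025).

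These results leave out a common situation. A designer knows which quantities matter, such as time, energy and damage, but not how a user will trade them off or how much risk that user will accept. The objectives then form an infinite, nonlinear family. A union bound over an $\epsilon$-net of it gives nothing better than $S^2$ at high accuracy. This paper asks:

*Given a family of risk-sensitive objectives, how much exploration does it require?*

**Contribution:** We normalize scores to $[0,1]$. To compare with the bounds above, replace our $\epsilon$ by $\epsilon/H$.

1. We prove an upper bound for every family of trajectory scores, at every accuracy and risk level (Theorem 4.3). The exploration phase is the same for all of them.
2. We match this bound, class by class, for normalized reward classes and utility classes (Theorem 5.1). As in supervised learning, the answer is governed by the fat-shattering dimension.
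3. We determine the cost of a single joint chance constraint (Theorem 5.2). Each bit of unordered memory costs as much as doubling a list of rewards. This cost disappears with a simulator (Proposition 5.3), so it is a cost of exploration.

**Challenges:** 1) Chaining (Dudley, 1967) applied separately at each step loses powers of $H$. The law of total variance (Azar et al., 2013) controls one value function, but here we must control differences of value functions that have different optimal policies. Such differences also occur in variance reduction (Sidford et al., 2018). Our main tool is a potential that handles all scales at once and also yields the factor $1/\tau$. 2) The lower bound must use nothing about a class except that it shatters a set. 3) To make one known objective hard, the memory of that objective must play the role of the unknown reward.

**Outline:** Sections 2 and 3 set up the problem. Section 4 gives the algorithms and the upper bound, Section 5 the lower bounds, and Section 6 examples. Section 7 concludes. All proofs are in the appendices.

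## 2. Preliminaries

We consider a Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. A *row* is a triple $z=(h,s,a)$, and $P_z$ is its unknown next-state distribution. We write $P_zf=\sum_{s'}P_z(s')f(s')$.

A *history* at step $h$ is a sequence $x=(s_1,a_1,\dots,s_h)$. A *trajectory* $\xi$ is a history at step $H+1$. Policies may be randomized and history-dependent.

A *score* is any function $u$ from trajectories to $[0,1]$. For $\tau\in(0,1]$, define

$$\mathrm{CVaR}^\pi_\tau(u)=\max_{b\in[0,1]}\left\{b-\tau^{-1}\mathbb E^\pi(b-u(\xi))^+\right\},\qquad \mathrm{CVaR}^\star_\tau(u)=\max_\pi\mathrm{CVaR}^\pi_\tau(u).$$

At $\tau=1$ this is the mean. CVaR is 1-Lipschitz in $u$ for the sup norm.

**Fat-shattering:** A class $\mathcal F\subseteq[0,1]^{\mathcal Y}$ *$\gamma$-shatters* the points $y_1,\dots,y_d$ if there are levels $t_1,\dots,t_d$ with the following property: for every $v\in\{\pm1\}^d$, some $f_v\in\mathcal F$ satisfies $v_i(f_v(y_i)-t_i)\ge\gamma$ for all $i$. The supremum of such $d$ is $\mathrm{fat}_\gamma(\mathcal F)$.

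We call $\mathcal F$ *normalized* if there are $\bot,\top\in\mathcal Y$ with $f(\bot)=0$ and $f(\top)=1$ for all $f\in\mathcal F$. For utilities this is the usual convention for the worst and best outcomes.

Throughout, $c$ and $C$ are positive universal constants that may change between lines. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(2SAH/(\tau\epsilon\delta))$.

## 3. Problem Statement

An algorithm explores for $n$ episodes. With no further interaction, it then assigns a policy $\hat\pi_u$ to every score $u$ in a family $\mathcal U$.

**Definition 3.1.** (PAC algorithm) Let $\epsilon,\delta\in(0,1)$. The algorithm is $(\epsilon,\delta)$-PAC for $(\mathcal U,\tau)$ if, in every MDP, with probability at least $1-\delta$,

$$\mathrm{CVaR}^\star_\tau(u)-\mathrm{CVaR}^{\hat\pi_u}_\tau(u)\le\epsilon\quad\text{for all }u\in\mathcal U.$$

We write $n^\star(\mathcal U)$ for the least $n$ that admits an $(\epsilon,1/4)$-PAC algorithm. Such an algorithm may know $\mathcal U$, $\tau$ and $\epsilon$ in advance.

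Fix a history $x$ at step $h$ and an action $a$. The *residual* $u_{xa}$ maps each continuation $(s_{h+1},\dots,s_{H+1})$ to the score of the whole trajectory. Residuals may differ because the objectives differ or because the pasts differ, and our complexity measure treats the two reasons alike. A *chain* is a set of functions that is totally ordered pointwise.

**Definition 3.2.** (Width) The width of a family is the least $w$ such that, at each step, the residuals of its members form a union of $w$ chains. Let $\mathsf W(\gamma)$ be the least width of a family of scores that approximates every member of $\mathcal U$ within $\gamma$ in sup norm. Set

$$D_{\mathcal U}(\epsilon)=1+\sup_{\epsilon\le\gamma\le1}\gamma^2\min\{S,\log\mathsf W(\gamma)\}.$$

The width of a set of residuals is also known to measure the memory needed in safety games (Colcombet et al., 2014). A monotone function of one cumulative reward has width 1, even when the rewards are real-valued.

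We prove matching lower bounds for three kinds of family.

- **Reward classes.** A known feature map $\varphi_h(s,a)\in\mathcal Y$ and a class $\mathcal F$ give the scores $\frac1H\sum_hf(\varphi_h(s_h,a_h))$ for $f\in\mathcal F$.
- **Utility classes.** Let $\mathcal Y=\{0,1/B,\dots,1\}^m$. Known reward vectors $\varphi_h(s,a)\in\mathcal Y$ give the scores $f\big(\mathbf 1\wedge\sum_h\varphi_h(s_h,a_h)\big)$ for $f\in\mathcal F$, where the minimum is coordinatewise.
- **Joint chance constraints.** Known nonnegative integer costs $c^1,\dots,c^m$ and integer budgets $0\le B_i\le B$ give the single score $\mathbb I\{\sum_hc^i_h(s_h,a_h)\le B_i\text{ for all }i\}$.

## 4. Main Results

**Notation:** Let $L=\log(8SAHn/\delta)$ and $\Gamma=C_0L^6$, where $C_0$ is a sufficiently large constant. For weights $\omega_z\in[0,1]$, define the *exposure* of a policy by

$$\mathcal E^\pi(\omega)=\mathbb E^\pi\Big[1-\prod_{h=1}^H\big(1-\omega_{(h,s_h,a_h)}\big)\Big].$$

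### 4.1. Exploration Phase

An additive term of order $S^2$ in the exploration cost would hide the rates we are after. We avoid it with an estimator that stays accurate on functions computed from its own earlier answers.

**Lemma 4.1.** *Let $\Gamma\le N\le n$. There is a deterministic estimator that receives $N$ independent draws from a distribution $P$ on the states and answers up to $n/3$ queries $f\in[0,1]^S$. Each query may depend on earlier answers and on randomness independent of the draws. With probability at least $1-e^{-L}$, every answer $\tilde Pf\in[0,1]$ satisfies*

$$|\tilde Pf-Pf|\le\sqrt{\Gamma\,\mathrm{Var}_P(f)/N}+\Gamma/N.$$

*Proof.* See Appendix A.1. □

The estimator combines multiplicative weights (Hardt & Rothblum, 2010) with description-length bounds for holdout sets (Dwork et al., 2015). Repairing an overfitted sample by reweighting it is also the approach of Gribelyuk et al. (2026).

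Algorithm 1 is greedy for a bound on its own uncertainty, as in Kaufmann et al. (2021). It replays each policy to obtain separate data, as in Chen & Zhang (2026).

> **Algorithm 1** (Exploration)
>
> For each row keep a count $c_z$, a training list and a model list. If $c_z<16\Gamma$, set $N_z=0$ and $\omega_z=1$. Otherwise let $N_z$ be the largest power of two not exceeding $c_z/8$, and set $\omega_z=\Gamma/N_z$. Whenever $N_z$ changes, start a new estimator $\tilde P_z$ on entries $N_z,\dots,2N_z-1$ of the training list.
>
> Repeat the following for $K=\lfloor n/3\rfloor$ rounds.
>
> 1. Set $U_{H+1}=0$ and $U_h(s)=\max_a\min\{1,\,6\omega_z+\tilde P_zU_{h+1}\}$, where $z=(h,s,a)$. The minimum is 1 when $N_z=0$.
> 2. Run the greedy policy three times. The first episode only increments the counts. The second appends its next states to the training lists, and the third to the model lists.
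>
> Return $\hat P_z$, the empirical distribution of the first $N_z$ entries of the model list, or the uniform distribution if $N_z=0$. If a required entry is ever missing, stop and return an arbitrary model.

**Theorem 4.2.** (Coverage) *For $n\ge3$, Algorithm 1 coincides with probability at least $1-\delta/4$ with an idealized run that has two properties.*

1. *Given the final $(N_z)$, the rows $\hat P_z$ with $N_z>0$ are independent empirical distributions of $N_z$ draws from $P_z$.*
2. *With probability at least $1-\delta/4$, the final weights satisfy $\max_\pi\mathcal E^\pi(\omega)\le\zeta:=CSAHL^7/n$.*

*Proof.* See Appendix A.2. □

### 4.2. Planning Phase

For a loss $\ell$ on trajectories, define empirical values at all histories by

$$\hat V^\ell(\xi)=\ell(\xi),\qquad \hat V^\ell(x)=\min_a\hat P_{(h,s_h,a)}\hat V^\ell(x,a,\cdot).\tag{1}$$

Let $\gamma_j=2^{-j}$, and let $J$ be the least integer with $\gamma_J\le\epsilon/4$. For $0\le j\le J$, fix an approximating family $\mathcal U_j$ of width $\mathsf W(\gamma_j)$.

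> **Algorithm 2** (Planning for $u\in\mathcal U$ at level $\tau$)
>
> 1. Choose $\bar u\in\mathcal U_J$ within $\gamma_J$ of $u$.
> 2. Compute $\hat C=\max_{b\in[0,1]}\{b-\tau^{-1}\hat V^{(b-\bar u)^+}(s_1)\}$ and a maximizer $\hat b$.
> 3. Return $\hat C$ and a policy $\hat\pi_u$ that attains the minimum in (1) at every history, for $\ell=(\hat b-\bar u)^+$.

For an additive score, steps 2 and 3 are the value iteration used by Ni et al. (2024).

**Theorem 4.3.** (Upper Bound for Sample Complexity) *Let $\mathcal U$ be any family of scores, and suppose that*

$$n\ge CL^7\,\frac{SAH\,D_{\mathcal U}(\epsilon/8)}{\tau\epsilon^2}.$$

*With probability at least $1-\delta$, for all $u\in\mathcal U$ and all $\tau'\in[\tau,1]$, Algorithm 2 run at level $\tau'$ satisfies*

$$\mathrm{CVaR}^\star_{\tau'}(u)-\epsilon/2\le\hat C\le\mathrm{CVaR}^{\hat\pi_u}_{\tau'}(u)+\epsilon/2.$$

*In particular, Algorithms 1 and 2 together are $(\epsilon,\delta)$-PAC.*

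*Proof.* See Appendix B. □

### 4.3. Adaptability to Objectives and Risk Tolerances

Algorithm 1 uses only $n$ and $\delta$. Hence the same output $\hat P$ satisfies Theorem 4.3 for each family fixed independently of the data. Within a family, the score and the risk level may be chosen after inspecting $\hat P$.

The theorem also certifies values. At $\tau=1$ it therefore covers every criterion of the form $\sup_{u\in\mathcal U}\{\mathbb E^\pi u-p(u)\}$ with a known penalty $p$: it suffices to plan for a score that nearly maximizes $\hat C-p(u)$.

## 5. Lower Bound

In this section and the next, assume $S\ge C$, $A\ge2$, $H\ge C\log(SA)$ and $\epsilon\le1/100$. For a class $\mathcal F$, let $n^\star(\mathcal F)$ be the largest value of $n^\star$ over the maps $\varphi$, and set

$$d_{\mathcal F}(\epsilon)=1+\sup_{\epsilon\le\gamma\le1}\gamma^2\min\{S,\mathrm{fat}_\gamma(\mathcal F)\}.$$

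**Theorem 5.1.** (Characterization) *Let $\mathcal F$ be any normalized class, used either as a reward class or as a utility class. Put $q=SAH$ in the first case and $q=(B+1)^m$ in the second. Then*

$$\frac{c}{\log(SAH)}\cdot\frac{SAH\,d_{\mathcal F}(100\epsilon)}{\tau\epsilon^2}\;\le\;n^\star(\mathcal F)\;\le\;\tilde O\left(\frac{SAH\,d_{\mathcal F}(\epsilon/32)\log^2(2q)}{\tau\epsilon^2}\right).$$

*Proof Sketch.* Each of $\Theta(SAH)$ rows hides a sign pattern on a shattered set. The set of objectives for which the planner rejects a known reference action contains every hidden pattern, yet it is exponentially smaller than the cube. The data must therefore reveal a constant fraction of the information in each pattern. Appendix C.2 gives the full proof. □

The next theorem concerns one objective that is known before exploration starts.

**Theorem 5.2.** (Price of History Dependence) *For $m,B\ge1$, the largest value of $n^\star$ over joint chance constraints with $m$ costs and budgets at most $B$ is*

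$$\tilde\Theta\left(\frac{SAH}{\tau\epsilon^2}\,\min\{S,\;H,\;1+(m-1)\log(B+1)\}\right).$$

*The hidden factors do not depend on $m$ or $B$.*

*Proof Sketch.* By choosing which budgets to spend, the agent records a prediction about a randomly announced row. The constraints can be met only if that prediction is correct at a random coordinate. A good policy must therefore know most rows in detail. Appendix C.3 gives the full proof. □

Since $D_{\mathcal U}\le S+1$, even the family of all scores costs only $\tilde O(S^2AH/(\tau\epsilon^2))$. When $H\ge S$, one joint constraint already reaches this rate. It can use either two costs with $O(S+\log(AH))$ binary digits or $O(S+\log(AH))$ costs with values in $\{0,1\}$. By contrast, the budget variable of CVaR is free, because its residuals are ordered.

**Proposition 5.3.** *Let $\tau=1$, and suppose that any row can be sampled directly. For every single score, $O(SAH^2\log A/\epsilon^2)$ sampled transitions give an $\epsilon$-optimal policy with probability at least $3/4$.*

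*Proof.* See Appendix C.4. □

By Theorem 5.2, exploration from $s_1$ can require more transitions than this by a factor of $\min\{S,H\}$, up to logarithms.

## 6. Examples

By *risk-averse utilities* we mean the concave, nondecreasing functions on $[0,1]^m$ that are 2-Lipschitz for the sup norm and satisfy $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$. For this class we allow real reward vectors.

**Corollary 6.1.** *For each family below, the worst-case sample complexity is $\tilde\Theta(SAH\,D/(\tau\epsilon^2))$. In the second and third lines the constants may depend on $m$.*

| Family | $D$ |
|---|---|
| A list of $k$ rewards | $\min\{S,\log 2k\}$ |
| All 1-Lipschitz rewards of a feature in $[0,1]^m$, with $\bot,\top$ adjoined | $1$ if $m\le2$; otherwise $\min\{S^{1-2/m},\epsilon^{2-m}\}$ |
| All risk-averse utilities of $m$ returns | $1$ if $m\le4$; otherwise $\min\{S^{1-4/m},\epsilon^{2-m/2}\}$ |
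| One chance constraint on one cost | $1$ |
| One joint chance constraint on two costs | $\min\{S,H\}$ |
| All rewards, or all scores | $S$ |

*Proof.* See Appendix C.5. □

For example, at high accuracy, Lipschitz rewards in three dimensions cost $S^{4/3}$ in the number of states, and risk-averse preferences over eight returns cost $S^{3/2}$. The last line contains the problem of Ni et al. (2024), whose rate in their units is $\tilde\Theta(S^2AH^3/(\tau\epsilon^2))$.

## 7. Conclusion

One exploration phase is minimax optimal for every normalized reward class, every normalized utility class and joint chance constraints. The optimality holds up to logarithms and a constant factor in the smallest scale. The number of objectives and their unordered memory enter the cost through the same quantity.

The results have two limits. For an arbitrary family of trajectory scores we prove only the upper bound, and we do not claim that width is the right measure for each such family. The guarantees are also statistical: planning can be computationally hard, since two joint constraints already encode the partition problem.

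## A. Proof of Exploration Phase

### A.1. Proof of Lemma 4.1

We first answer up to $Sn$ queries that are sets of states.

**Construction.** Form $I=\lceil\log_2N\rceil+1$ disjoint blocks of $\nu=\lfloor N/I\rfloor$ draws. Let $\mu_0$ be uniform. For $1\le i\le I$, let

$$\mu_i=\frac{\mu_0+\sum_{X\in\text{block }i}\delta_X}{\nu+1},$$

where $\delta_X$ is the point mass at $X$. Every $\mu_i$ is at least $e^{-L}$ pointwise.

Maintain functions $g_0,\dots,g_I$ on the states, initially zero, and the distributions $m_i\propto\mu_ie^{g_i}$. Set $\beta^2=C_1L^2/\nu$, where $C_1\ge1$ is chosen below. On a query $E$, repeat the following while some $i<I$ has $|\sqrt{m_i(E)}-\sqrt{m_{i+1}(E)}|>\beta$.

1. Take the least such $i$, and put $a=m_i(E)$ and $a'=m_{i+1}(E)$.
2. Round $(a-a')/(2(a+a'))$ toward zero to a signed power of two, $\eta$.
3. Subtract $\eta\mathbb I_E$ from $g_i$, and add $\frac\eta2\mathbb I_E$ to $g_{i+1}$.

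Then answer $m_0(E)$. Since $\beta/4\le|\eta|\le1/2$, there are $O(L)$ possible values of $\eta$.

**Progress.** Let $\Delta_i=Pg_i-\log\mu_i(e^{g_i})$. This quantity starts at 0 and never exceeds $L$. In an update at $i$, the terms involving $P(E)$ cancel from $\Delta_i+2\Delta_{i+1}$. Using $\log(1+y)\le y$, and $e^y\le1+y+y^2$ for $|y|\le1$, that sum increases by at least

$$\eta(a-a')-\eta^2(a+a')\ge\frac3{16}\frac{(a-a')^2}{a+a'}\ge\frac{\beta^2}6.$$

Let $M_i$ count the updates at $i$, with $M_I=0$, and let $\Sigma=\sum_i2^iM_i$. Then

$$\beta^2\Sigma/6\le\sum_{i=0}^I2^i\Delta_i.\tag{2}$$

In particular there are at most $48n^2$ updates.

**Counting runs.** Fix $i\ge1$, and condition on the other blocks and the external randomness. Consider the sequence of all updates and answers. Record the position, the index and the value $\eta$ of each update that changes $g_i$.

Two values of block $i$ that give the same record give the same run. Indeed, an unrecorded step updates the least violated pair not involving $i$, or answers $m_0(E)$ if there is no such pair. Neither requires block $i$.

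There are at most $e^{CLt}$ records of length $t$, with $C$ independent of $C_1$. Apply Lemma D.2 to the final $g_i$ of each record, and take a union bound over $i$ and $t\ge1$. An empty record gives $\Delta_i=0$. Hence, with probability at least $1-e^{-L}/2$, the end of the run satisfies

$$\Delta_i\le C_2L^2(M_{i-1}+M_i)/\nu\qquad(1\le i\le I)$$

for a universal constant $C_2\ge1$. Now (2) gives $\beta^2\Sigma/6\le L+3C_2L^2\Sigma/\nu$. If $C_1\ge36C_2$, then

$$\Sigma\le12L/\beta^2<N\le2^{I-1}.$$

So $M_{I-1}=0$, and the record of block $I$ is empty.

The empty record determines one sequence of queries, which does not depend on block $I$. Take $C_1$ large. By Bernstein's inequality, with probability at least $1-e^{-L}/2$, all queries in that sequence satisfy $|\sqrt{\mu_I(E)}-\sqrt{P(E)}|\le\beta$. By the stopping rule and the triangle inequality, every answer $a$ then satisfies

$$|\sqrt a-\sqrt{P(E)}|\le\rho:=(I+1)\beta,\qquad 1/n\le\rho^2\le CL^5/N<1.$$

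**Real-valued queries.** Given $f$, query each nontrivial level set $\{f>t\}$ and its complement, obtaining $a$ and $a'$. This takes fewer than $2S$ queries. Put $\hat q(t)=a$ if $a\le a'$, and $\hat q(t)=1-a'$ otherwise. Use the exact value for trivial level sets. Answer $\tilde Pf=\int_0^1\hat q(t)\,dt$.

Let $q(t)=P(f>t)$ and $\bar q=\min\{q,1-q\}$. If $a\le a'$, then $\sqrt q\le\sqrt{\bar q}+2\rho$, and the other case is symmetric. Hence

$$|\hat q-q|\le2\rho\sqrt{\bar q}+5\rho^2.$$

Write $\sigma^2=\mathrm{Var}_P(f)$. We have $\int_0^1|t-Pf|\,\bar q(t)\,dt\le\sigma^2/2$. Cauchy–Schwarz on the set $\{|t-Pf|>\rho\}$ therefore gives $\int_0^1\sqrt{\bar q}\le2\rho+\sigma\sqrt{\log(1/\rho)}$. The total error is at most $2\rho\sigma\sqrt{\log(1/\rho)}+9\rho^2$, which proves the lemma for large $C_0$. □

### A.2. Proof of Theorem 4.2

**The idealized run.** Give each row two infinite stacks of independent draws from $P_z$. Generate the second and third episodes of each round by taking successive entries from these stacks. Generate the first episode with separate randomness. The idealized run reads the entries it needs, whether or not they have been collected.

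In the real run, let $X$ and $X'$ indicate visits to $z$ in the first and second episodes of a round. Given the past, they are independent and have the same mean. Since $e^{1/3}+e^{-2/3}<2$, the conditional mean of $e^{(X-2X')/3}$ is at most 1.

By Ville's inequality, with probability at least $1-e^{-L}$ the training list always has length at least $(c_z-3L)/2$. When $N_z>0$, this is at least $c_z/4\ge2N_z$. The same argument applies to the model list. A union bound shows that the two runs agree with probability at least $1-\delta/4$.

In the idealized run the counts do not depend on the model stacks, which proves property 1. Each estimator's draws affect the run only through its answers. So with probability at least $1-\delta/8$, Lemma 4.1 holds for all estimators. Assume this event.

**The greedy policy has nearly maximal exposure.** On $[0,1]$ let $\phi(v)=v-v^2/4$ and $\psi(v)=v+v^2/4$. Then $\frac12\le\phi'\le1$ and $1\le\psi'\le\frac32$. If $f$ has variance $\sigma^2$ under $P_z$, then $P_z\phi(f)=\phi(P_zf)-\sigma^2/4$ and $P_z\psi(f)=\psi(P_zf)+\sigma^2/4$. The estimation error is at most $\sigma\sqrt{\omega_z}+\omega_z$, so

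$$\phi(\tilde P_zf)\ge P_z\phi(f)-2\omega_z,\qquad \psi(\tilde P_zf)\le P_z\psi(f)+4\omega_z.$$

The maximal exposure from step $h$ satisfies $G_h(s)=\max_a\{\omega_z+(1-\omega_z)P_zG_{h+1}\}$, with $G_{H+1}=0$. We claim that $\phi(U_h)\ge\frac34G_h$, and argue by backward induction. If the minimum defining $U_h$ equals 1, the claim follows from $G_h\le1$. Otherwise it follows from

$$\phi(6\omega_z+\tilde P_zU_{h+1})\ge\omega_z+P_z\phi(U_{h+1}).$$

For the greedy action we also have $\psi(U_h(s))\le P_z\psi(U_{h+1})+13\omega_z$, and this is trivial when $N_z=0$. Lemma D.1 gives $U_1(s_1)\le15\,\mathcal E^{\pi^t}(\omega^t)$, where $\pi^t$ and $\omega^t$ are the policy and weights of round $t$. Therefore

$$\max_\pi\mathcal E^\pi(\omega^t)\le20\,\mathcal E^{\pi^t}(\omega^t).$$

**Summation.** Let $Y_t\in[0,1]$ be the value of $1-\prod_h(1-\omega^t_{z_h})$ on the first episode of round $t$. Since $\omega_z\le\min\{1,16\Gamma/c_z\}$, we have $\sum_tY_t\le CSAH\Gamma L$.

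From $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{t'\le t}\big(\frac12\mathcal E^{\pi^{t'}}(\omega^{t'})-Y_{t'}\big)$ is a supermartingale. So with probability at least $1-e^{-L}$,

$$\sum_t\mathcal E^{\pi^t}(\omega^t)\le2\sum_tY_t+2L.$$

The weights never increase, and exposure is monotone in them. Dividing by $K$ proves property 2. □

## B. Proof of Planning Phase

We prove Theorem 4.3. Work in the idealized run, condition on $(N_z)$, and assume $\max_\pi\mathcal E^\pi(\omega)\le\zeta$. Write $D=D_{\mathcal U}(\epsilon/8)$. We have $\gamma_J>\epsilon/8\ge1/n$ and $J\le CL$.

The map $\ell\mapsto\hat V^\ell$ is monotone and commutes with adding constants. The vector $\hat V^\ell(x,a,\cdot)$ depends only on the residual $\ell_{xa}$ and on the rows of $\hat P$ at later steps.

### B.1. Concentration at Each Scale

Fix a row $z$ at step $h$ with $N=N_z>0$. Let $\mathcal G_j\subseteq[0,1]^S$ consist of the vectors $\hat V^{(t-u)^+}(x,a,\cdot)$, where $u\in\mathcal U_j$, $t\in[0,1]$, and $(x,a)$ is at step $h$.

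Restrict $t$ to multiples of $1/n$, and round each coordinate down to a multiple of $1/n$. This gives a $2/n$-net of $\mathcal G_j$. For fixed $t$, a chain of residuals gives a chain of vectors, which has at most $Sn+1$ distinct roundings. The net therefore has size at most

$$\min\{\mathsf W(\gamma_j)(n+1)(Sn+1),\;(n+1)^S\},$$

and it is independent of $\hat P_z$.

For $j<J$, set $d_j=CL(1+\min\{S,\log\mathsf W(\gamma_{j+1})\})$, so that $\gamma_j^2d_j\le CLD$. Apply Bernstein's inequality to all differences of net points from $\mathcal G_{j+1}$ and $\mathcal G_j$, for all $z$ and $j$. The error from passing to the nets is absorbed using $1/n\le\min\{\gamma_j,1/N\}$. With probability at least $1-\delta/2$, every $f\in\mathcal G_{j+1}-\mathcal G_j$ with $\|f\|_\infty\le4\gamma_j$ satisfies

$$|(\hat P_z-P_z)f|\le\sqrt{\frac{2d_j\mathrm{Var}_{P_z}(f)}N}+\frac{C(1+\gamma_jd_j)}N.\tag{3}$$

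Assume this event. It does not involve the risk level. We give the rest of the argument at level $\tau$, and it applies unchanged to any $\tau'\ge\tau$.

### B.2. A Potential for All Scales

Fix $u\in\mathcal U$ and $b\in[0,1]$. For $j<J$, choose $u_j\in\mathcal U_j$ within $\gamma_j$ of $u$. Define

$$\ell^J=(b-\bar u)^+,\qquad \ell^j=(b-2\gamma_j-u_j)^+\quad(0\le j<J).$$

Then $\ell^0=0$. Since $|u_j-\bar u|\le2\gamma_j$,

$$(b-4\gamma_j-\bar u)^+\le\ell^j\le\ell^J.\tag{4}$$

Put $V^j=\hat V^{\ell^j}$. At every history, the vector $V=(V^0,\dots,V^J)$ lies in the convex set

$$\mathcal K=\{v\in[0,1]^{J+1}:0\le v_J-v_j\le4\gamma_j\text{ for all }j<J\}.$$

Let $\chi(t)=2t-t^2$ and $\lambda=\epsilon/(32J)$. On $\mathcal K$ define

$$\Psi^\pm(v)=v_J\pm\lambda\sum_{j<J}\chi\Big(\frac{v_J-v_j}{4\gamma_j}\Big).$$

Put $\theta_j=\lambda/(2\gamma_j)$, so that $\sum_{j<J}\theta_j\le1/8$. On $[0,1]$ we have $0\le\chi\le1$ and $0\le\chi'\le2$. This gives the following facts on $\mathcal K$.

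- $\Psi^-$ is nondecreasing in every coordinate.
- $\Psi^+$ is nonincreasing in $v_j$ for each $j<J$.
- Both are 2-Lipschitz for the sup norm and take values in an interval of length 2.
- $\Psi^-(v)\le v_J\le\Psi^+(v)$.

**Lemma B.1.** *Let $\kappa=CD/\epsilon$. For every history $x$ and action $a$, with row $z$ and $V'=V(x,a,\cdot)$,*

$$\Psi^-(\hat P_zV')\le P_z\Psi^-(V')+\kappa\omega_z,\qquad \Psi^+(\hat P_zV')\ge P_z\Psi^+(V')-\kappa\omega_z.$$

*Proof.* If $N_z=0$, then $\omega_z=1$ and there is nothing to prove. Otherwise write $N=N_z$. For $j<J$, let $R_j=(V'^J-V'^j)/(4\gamma_j)$, and let $R_J=0$. Let $\sigma_j^2=\mathrm{Var}_{P_z}(R_j)$.

The increment $V'^{j+1}-V'^j=4\gamma_jR_j-4\gamma_{j+1}R_{j+1}$ belongs to $\mathcal G_{j+1}-\mathcal G_j$. Its sup norm is at most $4\gamma_j$, and its standard deviation is at most $4\gamma_j(\sigma_j+\sigma_{j+1})$. Since $V'^0=0$, summing (3) gives

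$$e:=\max_j|(\hat P_z-P_z)V'^j|\le C\sqrt{\frac{LD}N}\sum_{j<J}\sigma_j+\frac{CLD}{\epsilon N}.$$

Because $\chi$ is quadratic,

$$P_z\Psi^\pm(V')=\Psi^\pm(P_zV')\mp\lambda\sum_{j<J}\sigma_j^2.$$

So both claims hold with $\kappa\omega_z$ replaced by $2e-\lambda\sum_j\sigma_j^2$. Maximizing over each $\sigma_j$ bounds this quantity by

$$\frac{CJLD}{\lambda N}+\frac{CLD}{\epsilon N}\le\frac{CL^3D}{\epsilon N}\le\kappa\omega_z.\qquad\square$$

### B.3. Proof of Theorem 4.3

Let $\Delta=2\lambda J+(\kappa+2)\zeta/\tau$. The assumption on $n$ gives $\Delta\le\epsilon/4$.

By the definition of $\hat C$, and since $\hat C\ge0$, we have $\hat V^{(t-\bar u)^+}(s_1)\ge\tau(t-\hat C)$ for every $t\le1$. With (4), this gives

$$V^J(s_1)\ge\tau(b-\hat C),\qquad V^j(s_1)\ge\tau(b-4\gamma_j-\hat C).\tag{5}$$

**Any policy.** For every action, $V(x)\le\hat P_zV(x,a,\cdot)$ coordinatewise. By the monotonicity of $\Psi^-$ and Lemma B.1, Lemma D.1 applies to $\Psi^-(V)$ under any policy $\pi$. Thus

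$$\Psi^-(V(s_1))\le\mathbb E^\pi(b-\bar u)^++(\kappa+2)\zeta.$$

On the other hand, $\chi(t)\le2t$ and (5) give

$$\Psi^-(V(s_1))\ge\Big(1-\sum_{j<J}\theta_j\Big)V^J(s_1)+\sum_{j<J}\theta_jV^j(s_1)\ge\tau(b-\hat C-2\lambda J).$$

Combining the two and maximizing over $\pi$ and $b$ yields $\hat C\ge\mathrm{CVaR}^\star_\tau(\bar u)-\Delta$.

**The returned policy.** Take $b=\hat b$. For the action chosen by $\hat\pi_u$, the vector $V(x)$ equals $\hat P_zV(x,a,\cdot)$ in coordinate $J$ and is no larger in the other coordinates. Hence $\Psi^+(V(x))\ge\Psi^+(\hat P_zV(x,a,\cdot))$. Lemma B.1 and Lemma D.1, applied to $-\Psi^+(V)$, give

$$\mathbb E^{\hat\pi_u}(\hat b-\bar u)^+\le\Psi^+(V(s_1))+(\kappa+2)\zeta.$$

The first inequality in (5) is now an equality. So $V^J(s_1)-V^j(s_1)\le4\gamma_j\tau$, and

$$\Psi^+(V(s_1))\le\tau(\hat b-\hat C+2\lambda J).$$

It follows that $\mathrm{CVaR}^{\hat\pi_u}_\tau(\bar u)\ge\hat C-\Delta$.

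Replacing $\bar u$ by $u$ costs at most $\epsilon/4$ in each bound. The failure probabilities sum to at most $\delta$. □

## C. Proof of Lower Bound

### C.1. The Common Construction

We combine the low-probability branch of Ni et al. (2024) with the waiting state and tree of Domingues et al. (2021).

At step 1, with probability $1-\tau$, the process enters an absorbing safe state. Its score will be at least that of every other possible trajectory. Otherwise the episode is *active*. The CVaR of any policy therefore equals its expected score given that the episode is active.

An active episode contains a fixed window of $\lfloor H/4\rfloor$ steps. In this window the agent waits, leaves at a time of its choice, descends a deterministic binary tree, and plays an action at a leaf. Departure is forced at the last allowed time.

The numbers of departure times, leaves and distinct leaf actions are powers of two in $[H/16,H/8]$, $[S/16,S/8]$ and $[A/2,A]$, respectively. Surplus actions copy existing ones. Call each triple (time, leaf, distinct action) an *arm*. The number $M$ of arms is a power of two with $SAH/512\le M\le SAH$.

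An arm leads to one of at most $S/2$ absorbing outcome states. Only the arms' distributions are unknown. In $n$ episodes, the expected number of pulls is $\tau n$.

For Theorem 5.1, give each outcome state a label in $\mathcal Y$, and give the safe state the label $\top$.

- For a reward class, let $\varphi$ be this label during the last $\lceil H/2\rceil$ steps, and $\bot$ before.
- For a utility class, pay the label as a reward vector at step $H$, and pay zero before.

In both cases the score is $\varrho f(\text{label})$ for a constant $\varrho\in[1/2,1]$.

**Lemma C.1.** *For a single normalized $f$, this construction requires $n\ge cM/(\tau\epsilon^2)$. The same holds for a single chance constraint.*

*Proof.* Use the outcomes $\top$ and $\bot$. For a chance constraint, only $\bot$ exceeds the budget. In the null MDP, one reference arm gives $\top$ with probability $\frac12+5\epsilon$, and every other arm does so with probability $\frac12$. Some other arm is pulled at most $\tau n/(M-1)$ times in expectation. In the alternative MDP, raise the probability for that arm to $\frac12+10\epsilon$.

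Consider the event that the returned policy, when active, uses the reference with probability at least $1/2$. This event has probability at least $3/4$ under the null and at most $1/4$ under the alternative. The KL divergence between the transcripts is at most $C\epsilon^2\tau n/M$. Pinsker's inequality finishes the proof. □

### C.2. Proof of Theorem 5.1

**Upper bound.** Only $q$ points of $\mathcal Y$ matter. Take a $\gamma$-net of $\mathcal F$ on those points. Each net element contributes one chain of residuals for a reward class, and at most $q$ residuals for a utility class. By Lemma D.3,

$$\log\mathsf W(\gamma)\le C(1+\mathrm{fat}_{\gamma/4}(\mathcal F))\log^2(2q/\gamma).$$

Hence $D_{\mathcal U}(\epsilon/8)\le C\,d_{\mathcal F}(\epsilon/32)\log^2(16q/\epsilon)$, and Theorem 4.3 applies.

**Lower bound.** As in Jin et al. (2020), we decode hidden sign patterns from the planner's choices.

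Fix $\gamma\ge100\epsilon$. Put $d=\min\{\mathrm{fat}_\gamma(\mathcal F),\lfloor S/4\rfloor\}$ and $\alpha=100\epsilon/\gamma\le1$. If $\gamma^2d\le C\log(SAH)$, Lemma C.1 suffices. We may therefore assume that $d\ge64$ and $\log(8M/\gamma)\le d/16$.

Let $y_i$, $t_i$ and $f_v$ witness the shattering, and put

$$g_v=\frac1d\sum_i|f_v(y_i)-t_i|\in[\gamma,1].$$

By the pigeonhole principle, there are $g\in[\gamma,1]$ and a set $\mathcal V\subseteq\{\pm1\}^d$ of size at least $2^d\gamma/8$ such that $g\le g_v\le g+\gamma/8$ for all $v\in\mathcal V$.

For $\theta\in\{\pm1\}^d\cup\{0\}$, define an outcome law $p_\theta$ as follows.

1. With probability $1/2$, output $\bot$.
2. Otherwise draw $i$ uniformly, and output $y_i$ with probability $(1+\alpha\theta_i)/2$.
3. Failing that, output $\top$ with probability $t_i$ and $\bot$ with probability $1-t_i$.

Then

$$p_\theta f=p_0f+\frac{\alpha}{4d}\sum_i\theta_i(f(y_i)-t_i),\qquad \mathrm{KL}(p_\theta\|p_0)\le\alpha^2,$$

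where the second bound follows by data processing.

One reference arm has the law obtained from $p_0$ by moving mass $\frac\alpha4(g-3\gamma/16)$ from $\bot$ to $\top$. Each other arm $z$ has law $p_{\theta^z}$, where the $\theta^z$ are independent and uniform on $\mathcal V$.

For $v\in\mathcal V$, measure each arm's mean of $f_v$ above $p_0f_v$ in units of $\alpha/4$.

- The reference has value $g-3\gamma/16$.
- An arm with $\theta^z=v$ has value at least $g$.
- An arm whose pattern is at Hamming distance more than $d/4$ from $v$ has value at most $g_v-\gamma/2\le g-3\gamma/8$.

Let $G$ be the set of $v\in\mathcal V$ for which the policy returned for $f_v$, when active, uses the reference with probability less than $1/2$. This set is determined by the algorithm's output, because the dynamics before the arms are known. Note that

$$\frac12\cdot\varrho\cdot\frac\alpha4\cdot\frac{3\gamma}{16}>\epsilon.$$

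So when the algorithm succeeds, $G$ contains every $\theta^z$, and every member of $G$ is within distance $d/4$ of some $\theta^z$. By Hoeffding's bound on the size of a Hamming ball, $|G|\le T:=M2^de^{-d/8}$ in that case.

Replace $G$ by the empty set if it is larger than $T$. Since $\log(|\mathcal V|/T)\ge d/16$, conditioning on whether $\theta^z\in G$ gives

$$I(\theta^z;G)\ge\frac34\log\frac{|\mathcal V|}T-\log2\ge\frac d{32}.$$

The patterns are independent, so these mutual informations sum to at most the information between all the patterns and the transcript. That information is at most the expected KL divergence from the transcript obtained when every $\theta^z$ is replaced by 0. By the chain rule, this divergence is at most $\tau n\alpha^2$. Therefore

$$n\ge\frac{(M-1)d}{32\tau\alpha^2}\ge\frac{c\,SAH\,\gamma^2d}{\tau\epsilon^2}.$$

Taking the supremum over $\gamma$ completes the proof. □

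### C.3. Proof of Theorem 5.2

**Upper bound.** A nonzero residual is determined by the remaining budgets. Fixing $m-1$ of them leaves a chain, and the zero function can be added to any chain. There are also at most $(SA)^H$ residuals at each step. So the width is at most $\min\{(B+1)^{m-1},(SA)^H\}$, and Theorem 4.3 applies.

**Lower bound.** Let

$$Q=\lfloor m/2\rfloor\lfloor\log_2(B+1)\rfloor\ge\tfrac14(m-1)\log_2(B+1).$$

If $Q<2\log_2M$, Lemma C.1 suffices. Otherwise put $d=\lfloor\min\{Q/2,S/4,H/8\}\rfloor$.

Distribute $d+\log_2M\le Q$ binary digits among disjoint pairs of costs, with at most $\lfloor\log_2(B+1)\rfloor$ digits per pair. If a pair has $t$ digits, give them the weights $1,2,\dots,2^{t-1}$, and set both budgets to $2^t-1$. Unused costs are zero. *Writing* 1 to a digit charges its weight to the first cost of the pair. Writing 0 charges it to the second.

In an active episode every digit will be written exactly twice. If the two writings in a pair encode the integers $X$ and $X'$, the two total costs are $X+X'$ and $2(2^t-1)-X-X'$. So all budgets are met exactly when each second writing is the complement of the first.

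The safe state has no costs. An active episode has four phases, which fit within $H$ steps.

1. Fair random transitions draw a uniform arm $Z$ and write its index in $\log_2M$ digits.
2. In $d$ steps the agent writes a word $v\in\{0,1\}^d$ in the other digits.
3. The agent pulls an arm $z$, which writes the complement of the index of $z$. The outcome is $(j,\sigma)\in[d]\times\{0,1\}$. Here $j$ is uniform, and $\sigma$ equals an unknown bit $\theta^z_j$ with probability $(1+\alpha)/2$, where $\alpha=12\epsilon$.
4. In $d$ further steps the digits of $v$ are written again. Digit $j$ is forced to be $1-\sigma$, and the agent chooses the rest.

Score 1 is attainable exactly when $z=Z$ and $v_j=\sigma$. The optimal CVaR is therefore $(1+\alpha)/2$.

Let $\hat\theta^z$ be a draw of the word that the returned policy writes when $Z=z$. The policy's suboptimality is at least $\alpha$ times the expected fraction of pairs $(z,j)$ with $\hat\theta^z_j\ne\theta^z_j$. For a PAC algorithm, the overall expected fraction is thus at most $\frac1{12}+\frac14=\frac13$.

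Flipping $\theta^z_j$ changes the transcript by KL divergence at most $3\alpha^2/d$ times the expected number of pulls of $z$. Average over uniform $\theta$ and over $(z,j)$. The two-point testing bound, with Pinsker's and Jensen's inequalities, shows that the expected fraction of errors is at least

$$\frac12\left(1-\sqrt{\frac{3\alpha^2\tau n}{2Md}}\right).$$

Hence $n\ge2Md/(27\tau\alpha^2)$, as required. □

### C.4. Proof of Proposition 5.3

We combine exponential weights on a decision tree (Hoda et al., 2010) with parallel sampling (Kearns & Singh, 1999).

Start from the uniform policy $\pi_1$. In round $t$, draw one next state $s'_t(z)$ for every row. Define, backward in the step,

$$Z_t(\xi)=e^{\epsilon u(\xi)},\qquad Z_t(x)=\sum_a\pi_t(a|x)Z_t(x,a,s'_t(z)),$$

and update

$$\pi_{t+1}(a|x)=\pi_t(a|x)\,\frac{Z_t(x,a,s'_t(z))}{Z_t(x)}.$$

Given the earlier rounds, $s'_t(z)$ is independent of $Z_t(x,a,\cdot)$. This has two consequences.

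First, the conditional mean of $Z_t(s_1)$ is $\mathbb E^{\pi_t}e^{\epsilon u}$. By Jensen's inequality and Hoeffding's lemma,

$$\mathbb E\log Z_t(s_1)\le\epsilon\,\mathbb E\,\mathbb E^{\pi_t}u+\epsilon^2/8.$$

Second, $\mathbb E\log Z_t(x,a,s'_t(z))=\mathbb E\,P_z\log Z_t(x,a,\cdot)$. For an optimal policy $\pi^\star$, the following sum therefore telescopes:

$$\mathbb E\,\mathbb E^{\pi^\star}\sum_h\log\frac{\pi_{t+1}(a_h|x_h)}{\pi_t(a_h|x_h)}=\epsilon\,\mathbb E^{\pi^\star}u-\mathbb E\log Z_t(s_1).$$

Over $T$ rounds the left sides sum to at most $H\log A$. So the uniform mixture of $\pi_1,\dots,\pi_T$ has expected suboptimality at most $H\log A/(\epsilon T)+\epsilon/8$. Take $T=\lceil8H\log A/\epsilon^2\rceil$ and apply Markov's inequality. □

### C.5. Proof of Corollary 6.1

A list of $k$ rewards has width at most $k$, and a suitable list $\frac12$-shatters $\lfloor\log_2k\rfloor$ points. With Theorems 4.3 and 5.1, this gives the first line. Taking $k=2^S$ and using $D_{\mathcal U}\le S+1$ gives the last line. The two lines on chance constraints follow from Theorem 5.2.

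For the remaining lines, note that

$$\sup_{\epsilon\le\gamma\le1}\gamma^2\min\{S,\gamma^{-p}\}=\begin{cases}1,&p\le2,\\ \min\{S^{1-2/p},\epsilon^{2-p}\},&p>2.\end{cases}$$

**Lipschitz rewards.** For $\gamma\le1/2$, a finite set is $\gamma$-shattered by the 1-Lipschitz functions exactly when it is $2\gamma$-separated. So Theorem 5.1 applies with $p=m$.

**Risk-averse utilities.** Uniformly bounded, uniformly Lipschitz concave functions on $[0,1]^m$ have a sup-norm $\gamma$-net of log-size $O_m(\gamma^{-m/2})$ (Bronshtein, 1976). Rounding the rewards to a grid of mesh at most $\gamma/(4H)$ changes each score by at most $\gamma/2$. Hence

$$\log\mathsf W(\gamma)\le O_m(\gamma^{-m/2})+m\log(CH/\gamma),$$

which gives the upper bound with $p=m/2$.

For the lower bound, let $f_0(y)=\frac1m\sum_i(2y_i-y_i^2)$. Its tangent plane $T_y$ at $y$ satisfies $T_y(y')-f_0(y')=\|y-y'\|_2^2/m$. Take a grid of mesh $\eta\le1/4$ in $[1/4,3/4]^m$. For each subset $E$ of the grid, consider

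$$\min\Big\{f_0,\;\min_{y\in E}\big(T_y-\eta^2/m\big)\Big\}.$$

This is a risk-averse utility. It equals $f_0-\eta^2/m$ on $E$ and $f_0$ on the rest of the grid. So at least $(2\eta)^{-m}$ points are $\eta^2/(2m)$-shattered. The lower bound in Appendix C.2 does not use the discreteness of $\mathcal Y$, and it gives the claim. □

## D. Technical Lemmas

**Lemma D.1.** *Let $Y$ be a function on histories with values in an interval of length 2. Suppose that $Y(x)\le P_zY(x,a,\cdot)+\kappa\omega_z$ for every history $x$ at a step $h\le H$ and every action $a$ that $\pi$ can take there, where $z=(h,s_h,a)$. Then*

$$Y(s_1)\le\mathbb E^\pi Y(\xi)+(\kappa+2)\mathcal E^\pi(\omega).$$

*Proof.* Shift $Y$ into $[0,2]$. Then $Y(x)\le(1-\omega_z)P_zY(x,a,\cdot)+(\kappa+2)\omega_z$. Iterate this inequality, and use the identity

$$\sum_h\omega_{z_h}\prod_{h'<h}(1-\omega_{z_{h'}})=1-\prod_h(1-\omega_{z_h}).\qquad\square$$

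**Lemma D.2.** *Let $X_1,\dots,X_\nu$ be independent draws from $P$, with $\nu\le n$. Let $\mu=(\mu_0+\sum_l\delta_{X_l})/(\nu+1)$, where $\mu_0$ is uniform on the states. For every fixed real function $g$ and every $t>0$,*

$$\Pr\big[Pg-\log\mu(e^g)>t\big]\le\exp\Big(-\frac{t\nu-1}{2L}\Big).$$

*Proof.* Add a constant to $g$ so that $Pg=t$. The event becomes $\mu(e^g)<1$. Since $\mu\ge e^{-L}$, it is impossible unless $g\le L$. It also implies $\sum_l(1-e^{g(X_l)})>-1$.

Put $\lambda=1/(2L)$. For $y\le L$ we have $\lambda(1-e^y)\le\log(1-\lambda y)$. To see this, note that the right side minus the left side vanishes at 0, and that its derivative has the sign of $1-\lambda y-e^{-y}$. This last function is negative for $y<0$ and, by concavity, nonnegative on $[0,L]$.

Consequently

$$\mathbb E\exp\Big(\lambda\sum_l(1-e^{g(X_l)})\Big)\le(1-\lambda t)^\nu\le e^{-\lambda t\nu},$$

and Markov's inequality gives the claim. □

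**Lemma D.3.** (Alon et al., 1997; see Anthony & Bartlett, 1999, Theorem 12.8) *Let $\mathcal F$ be a class of $[0,1]$-valued functions, and let $\gamma\in(0,1]$. On any $q$ points, $\mathcal F$ has a sup-norm $\gamma$-net of log-size at most $C(1+\mathrm{fat}_{\gamma/4}(\mathcal F))\log^2(2q/\gamma)$.*
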